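# THE CONVEX CALIBRATION DIMENSION OF THE $F_\beta$ LOSS AT TWO AND THREE LABELS: A SHORT PROOF, AND THE EXACT VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_s$ be the instance-wise $F_\beta$ loss matrix on $s$ labels, with $F_\beta(\emptyset,\emptyset)=1$. Korea Superintelligence Labs have shown that $\mathrm{CCdim}(L_2)\in\{2,3\}$, that $\mathrm{CCdim}(L_3)\ge3$, and that $\mathrm{CCdim}(L_3)\ge4$ when $\beta^2<1/2$. Their proofs use computed witnesses and rank certificates. We obtain the first two lower bounds from one distribution, supported on the empty set and the singletons, whose matrix is triangular. It gives $\mathrm{CCdim}(L_s)\ge s$ for every $s$ and $\beta$. Three more weights give the third bound. We then construct piecewise linear surrogates showing that these lower bounds are the exact values. We also give a short proof of the rank formula $s^2-s+2$. No step uses a computer.

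## 1. Introduction

**The objects.** Outcomes $A$ and reports $B$ are subsets of $[s]=\{1,\dots,s\}$, and $N=2^s$. Fix $\beta\in(0,\infty)$ and put $b=\beta^2$. The score matrix is given by $F(\emptyset,\emptyset)=1$ and otherwise by

$$F(A,B)=\frac{(1+b)\,|A\cap B|}{b|A|+|B|}.$$

The loss matrix is $L=L_s=J-F$, with $J$ the all-ones matrix. For a distribution $p$ on outcomes, $\mathrm{opt}(p)$ is the set of reports of least expected loss.

A *surrogate* of dimension $d$ is a map $\psi:\mathcal C\to\mathbb R_+^N$ with convex coordinates, defined on a convex set $\mathcal C\subseteq\mathbb R^d$. It is *calibrated* if there is a map $\mathrm{pred}$ from $\mathcal C$ to the reports such that, for every $p$,

$$\inf_{u:\ \mathrm{pred}(u)\notin\mathrm{opt}(p)}p^{\mathsf T}\psi(u)\;>\;\inf_{u\in\mathcal C}p^{\mathsf T}\psi(u). \tag{1}$$

The least dimension of a calibrated surrogate is the *convex calibration dimension* $\mathrm{CCdim}(L)$ of Ramaswamy and Agarwal [2].

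**The source and what it leaves open.** At $\beta=1$, Zhang [3] proved $\mathrm{CCdim}(L_s)=\Theta(s^2)$, but that lower bound starts at $s=3$, where it equals 2. Nowak-Vila, Bach and Rudi [5] had noted that the usual criterion, a distribution at which all reports tie, already fails at $s=2$. Our source [1] treats these two label counts. Its main result is the following, in which the feasible-subspace bound is inequality (2) below.

**Theorem 1.1** ([1]). *For every $\beta\in(0,\infty)$:*

(a) *$\mathrm{CCdim}(L_2)\in\{2,3\}$. No distribution ties all four reports, and the feasible-subspace bound never exceeds 2.*

(b) *$\mathrm{CCdim}(L_3)\ge3$, and $\mathrm{CCdim}(L_3)\ge4$ if $\beta^2<1/2$.*

In [1] each lower bound has its own witness. At $s=3$ and $\beta=1$ the proof uses the point $\frac1{66}(25,15,0,15,11,0,0,0)$, a table of eight risks, and a certificate that an $8\times8$ matrix is nonsingular. For general $\beta$ there are three witnesses, built from polynomials in $b$ of degree up to four, and their rank conditions are checked by computer algebra. The exact dimensions are left open.

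**What this paper settles.**

- *A short proof of Theorem 1.1* (Sections 2–5). One formula gives the scores of all reports at once, and a triangular matrix replaces the certificates. The threshold $\beta^2=1/2$ is where the weight $1-2b$ changes sign.
- *The exact values* (Section 6). We prove $\mathrm{CCdim}(L_2)=2$, which answers [1, Question 10.1]. We also prove that $\mathrm{CCdim}(L_3)$ is 3 for $\beta^2\ge1/2$ and 4 otherwise. The results of the exhaustive $F_\beta$ computations in [1, Section 8] follow for every $\beta$.
- *The rank* (Section 7). We reprove the rank statements of [1]. The formulas for the loss matrix, proved there for general $\beta$ only at $s\le2$, are extended to every $s$.

Sections 6 and 7 are not needed for Theorem 1.1.

**Earlier ideas used here.** Both ingredients of our witness are Zhang's. The first is to favour a core of labels just enough that all its supersets tie [3, Theorem 5.1]. We use a core of one label and adapt the weights to general $\beta$. The second is to add mass at the empty outcome until the empty report ties too, as in Zhang's paper on the Jaccard loss [4].

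Our surrogates are polyhedral embeddings in the spirit of Finocchiaro, Frongillo and Waggoner [8]. Two of the three are built from Lovász extensions [6], which Yu and Blaschko [7] used to design surrogates. We first rescale by $b+|B|$, a step that resembles the Charnes–Cooper transformation [9]. We know of no earlier determination of the exact values.

## 2. Preliminaries

**Indexing.** We write $1,12,123$ for $\{1\},\{1,2\},\{1,2,3\}$, and so on. For a vector $p$ indexed by outcomes, let

$$V_p(B)=\sum_A p_A\,F(A,B).$$

If $p$ is a distribution, $\mathrm{opt}(p)$ is the set of maximisers of $V_p$. The maximum is positive because $F(A,A)=1$. Let $M_p$ be the submatrix of $F$ with rows $\operatorname{supp}p$ and columns $\mathrm{opt}(p)$. Rescaling $p$ does not change $M_p$, so we give witnesses by unnormalised weights.

**The feasible-subspace bound.** Let $p$ be a distribution and $B_0\in\mathrm{opt}(p)$. Consider the vectors $v$ such that, for all small $\varepsilon>0$, both $p\pm\varepsilon v$ are distributions at which $B_0$ is optimal. They form a linear space; let $\mu$ be its dimension. Then [2, Theorem 16] states that

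$$\mathrm{CCdim}(L)\ \ge\ |\operatorname{supp}p|-\mu-1. \tag{2}$$

This is the general tool on which [1] also rests. We use it in the following form, which Appendix A also proves directly from (1).

**Proposition 2.1.** *The right side of (2) equals $\operatorname{rank}M_p-1$. Hence $\mathrm{CCdim}(L)\ge\operatorname{rank}M_p-1$.*

*Proof.* Put $S=\operatorname{supp}p$. The vectors in question are the $v\in\mathbb R^S$ with coordinate sum zero and with $V_v$ constant on $\mathrm{opt}(p)$. Since $V_p$ is a nonzero constant there, the second condition defines the space $\mathbb Rp\oplus\ker M_p^{\mathsf T}$. The first condition, which $p$ violates, removes one dimension. So $\mu=|S|-\operatorname{rank}M_p$. □

## 3. One witness for every $s$ and $\beta$

**Theorem 3.1.** *For every $s\ge1$ and every $\beta$, $\mathrm{CCdim}(L_s)\ge s$.*

*Proof.* Give weight $1+b$ to $\emptyset$ and to $\{1\}$, and weight 1 to each other singleton. Then $V_p(\emptyset)=1+b$, and for $B\ne\emptyset$,

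$$V_p(B)=(1+b)\,\frac{|B|+b\,\mathbf 1[1\in B]}{|B|+b}. \tag{3}$$

So the optimal reports are $\emptyset$ and the sets containing label 1. The rows $\emptyset,\{1\},\dots,\{s\}$ and the columns $\emptyset,[1],\dots,[s]$ form a triangular submatrix of $M_p$ with positive diagonal. Hence $\operatorname{rank}M_p=s+1$, and Proposition 2.1 applies. □

At $\beta=1$ the weights are $(2,2,1)$ for two labels and $(2,2,1,1)$ for three. This already proves the two headline bounds of [1].

## 4. Two labels

**Proposition 4.1.** *At $s=2$, no distribution ties all four reports.*

*Proof.* The quantity $(b+2)F(A,12)-(b+1)\big(F(A,1)+F(A,2)\big)$ is 0 for $|A|\le1$ and $b/(2b+1)$ for $A=12$. A common expected score $c$ would therefore satisfy $(b+2)c\ge2(b+1)c$, so $c\le0$. But the best score is positive. □

*Proof of Theorem 1.1(a).* The lower bound is Theorem 3.1. The upper bound is the general inequality $\mathrm{CCdim}(L)\le N-1$ of [2, Lemma 11]. By Proposition 4.1 every $M_p$ has at most three columns, so (2) gives at most 2. □

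## 5. Three labels

Theorem 3.1 gives $\mathrm{CCdim}(L_3)\ge3$. The next result completes the proof of Theorem 1.1.

**Theorem 5.1.** *If $b<1/2$, then $\mathrm{CCdim}(L_3)\ge4$.*

*Proof.* Keep the singleton weights of Theorem 3.1 and raise the weight of $\emptyset$ to $3(1+b)$. Give the pairs $12,13,23$ the positive weights $1+2b,\ 1+2b,\ 1-2b$. The pairs put total weight $2+4b$ on label 1 and total weight 2 on each other label. They therefore add to (3) the term

$$2(1+b)\,\frac{|B|+2b\,\mathbf 1[1\in B]}{|B|+2b}.$$

So the optimal reports are still $\emptyset,1,12,13,123$, now with score $3(1+b)$.

On the rows $\emptyset,1,2,3$ these five columns have rank 4, as before. They thus satisfy exactly one relation there, up to scale. Since $(b+|B|)F(\{j\},B)=(1+b)\mathbf 1[j\in B]$, that relation is

$$(b+1)F(A,1)-(b+2)\big(F(A,12)+F(A,13)\big)+(b+3)F(A,123)=0.$$

At $A=23$ the left side is $b/(2b+3)\ne0$. Hence $\operatorname{rank}M_p=5$. □

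## 6. The exact values

**Theorem 6.1.** *For every $\beta$, $\mathrm{CCdim}(L_2)=2$. Moreover, $\mathrm{CCdim}(L_3)=3$ if $\beta^2\ge1/2$, and $\mathrm{CCdim}(L_3)=4$ if $\beta^2<1/2$.*

Only the upper bounds remain. Each surrogate will be the expected loss of a random report whose law depends on $u$.

**Lemma 6.2.** *Suppose that each $u\in\mathbb R_+^d$ is assigned weights $w_B(u)\ge0$ on the nonempty reports, with these properties.*

1. *For each $B\ne\emptyset$ and $t\ge0$, some $u$ gives weight $t$ to $B$ and weight 0 to the other reports.*
2. *The function $m(u)=\sum_B(b+|B|)\,w_B(u)$ is convex.*
3. *For each $A\neq\emptyset$, the function $G_A(u)=\sum_B(b+|B|)\,w_B(u)\,F(A,B)$ is concave.*

*Then $\mathrm{CCdim}(L)\le d$.*

*Proof.* On the convex set $\mathcal C=\{u\in\mathbb R_+^d:m(u)\le1\}$, define a distribution $\lambda(u)$ on reports by $\lambda_B=(b+|B|)w_B$ for $B\ne\emptyset$ and $\lambda_\emptyset=1-m$. Put $\psi(u)=L\lambda(u)\ge0$. Its coordinates are $\psi_\emptyset=m$ and $\psi_A=1-G_A$, which are convex. Let $\mathrm{pred}(u)$ be a most probable report under $\lambda(u)$.

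For any $p$, the number $p^{\mathsf T}\psi(u)$ is the $\lambda(u)$-average of the expected losses of the reports. By property 1 every point mass occurs as some $\lambda(u)$, so the infimum over $u$ is the least expected loss. If $\mathrm{pred}(u)\notin\mathrm{opt}(p)$, the average exceeds this by at least $\gamma/N$, where $\gamma>0$ is the smallest excess loss of a non-optimal report. This proves (1). □

*Proof of Theorem 6.1.* Let $s\in\{2,3\}$, with $w_{123}=0$ if $s=2$. Write $x_i=\sum_{B\ni i}w_B$ for the total weight on label $i$. For an outcome $A$ of size $a\ge1$ we have

$$(b+|B|)F(A,B)=|A\cap B|\,\varphi_{|B|},\qquad\text{where }\varphi_k=\frac{(1+b)(b+k)}{ab+k}.$$

The successive differences are

$$\delta=\varphi_2-\varphi_1=\frac{b(1+b)(a-1)}{(ab+1)(ab+2)}\ge0,\qquad \delta'=\varphi_3-\varphi_2=\frac{ab+1}{ab+3}\,\delta.$$

Comparing the coefficients of each $w_B$ gives

$$G_A=\sum_{i\in A}\big(\varphi_2x_i-\delta w_i+\delta'w_{123}\big),\qquad m=\Big(1+\frac b2\Big)\sum_ix_i+\frac b2\Big(\sum_iw_i-w_{123}\Big). \tag{4}$$

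So properties 2 and 3 hold whenever the $x_i$ and $w_{123}$ are linear in $u$ and the singleton weights $w_i$ are convex. This covers the first two constructions below.

*Two labels, $d=2$.* Put $w_{12}=\min(u_1,u_2)$ and $w_i=u_i-w_{12}$. Then $x_i=u_i$ and $w_i$ is convex. The points $u=t\mathbf 1_B$ give property 1.

*Three labels, $d=4$.* For $\{i,j,k\}=[3]$ put

$$w_{123}=u_4,\qquad w_i=\max(u_i-u_j-u_k,0),\qquad v_i=u_i-w_i,\qquad w_{jk}=\tfrac12(v_j+v_k-v_i).$$

At most one $w_i$ is positive, and in that case $v_i=v_j+v_k$. So the nonnegative numbers $v_1,v_2,v_3$ always satisfy the triangle inequalities, and $w_{jk}\ge0$. We have $x_i=u_i+u_4$, and $w_i$ is convex. The points $(t\mathbf 1_B,0)$ for $|B|\le2$, together with $(0,0,0,t)$, give property 1.

*Three labels, $d=3$, for $b\ge1/2$.* Let $w_B$ be the length of the set of $t>0$ for which $\{i:u_i>t\}=B$. For instance, if $u_1\ge u_2\ge u_3$, then $w_1=u_1-u_2$, $w_{12}=u_2-u_3$ and $w_{123}=u_3$, and the other weights vanish. The points $t\mathbf 1_B$ give property 1. We have $x_i=u_i$ and $w_{123}=\min u$, and $m=\sum_iu_i+b\max u$ is convex.

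Put $H_A=\sum_{i\in A}(w_i-\frac12w_{123})$. For $\{i,j,k\}=[3]$,

$$H_{ij}=\max u-\min(u_i,u_j)-u_k.$$

Indeed, if $u_i\ge u_j$, both sides equal $-u_j$ when $u_k\ge u_i$, and $u_i-u_j-u_k$ otherwise. Thus $H_{ij}$ is convex, and so is $H_{123}=\frac12(H_{12}+H_{13}+H_{23})$. By (4),

$$G_A=\varphi_2\sum_{i\in A}u_i-\delta H_A+a\Big(\delta'-\frac\delta2\Big)\min u.$$

If $a=1$, then $\delta=\delta'=0$ and $G_A$ is linear. If $a\ge2$, then $ab\ge1$, so $\delta'\ge\delta/2$ and every term is concave. □

For $F_1$ at two labels the surrogate is

$$\psi_\emptyset=u_1+u_2+\max(u_1,u_2),\qquad \psi_{\{i\}}=1-2u_i,\qquad \psi_{12}=1-\tfrac32(u_1+u_2)+\tfrac16|u_1-u_2|,$$

on the quadrilateral with vertices $(0,0),(\frac12,0),(\frac13,\frac13),(0,\frac12)$. It is not affine, so the obstruction in [1, Section 8] does not apply to it.

**Corollary 6.3.** *For $s\in\{2,3\}$ and every $\beta$, the largest value of the bound (2) is $\mathrm{CCdim}(L_s)$. Among distributions with $p_\emptyset=0$, its largest value is $\mathrm{CCdim}(L_s)-1$.*

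*Proof.* The witnesses of Sections 3 and 5 attain the values in Theorem 6.1. If $p_\emptyset=0$, giving $\emptyset$ the weight $\max_BV_p(B)$ replaces $M_p$ by $\operatorname{diag}(1,M_p)$ and so raises the bound by one. Our witnesses arise in this way. □

At $s=3$ and $\beta=1$ the two values are 3 and 2. This is the dependence on the empty outcome that [1, Remark 8.2] finds by enumeration.

## 7. The rank along the $F_\beta$ scale

Write $\operatorname{affdim}L=\operatorname{rank}\left[\begin{smallmatrix}L\\ \mathbf 1^{\mathsf T}\end{smallmatrix}\right]-1$ for the affine dimension of the columns of $L$. The next theorem is due to Zhang [3] at $\beta=1$. Its formula for $\operatorname{rank}F$ is [1, Remark 8.3], and our proof of that formula restates their Cauchy-matrix argument as a count of zeros.

**Theorem 7.1.** *For every $s\ge1$ and every $\beta$, $\operatorname{rank}F=\operatorname{rank}L=s^2-s+2$ and $\operatorname{affdim}L=s^2-s+1$.*

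*Proof.* We use two elementary facts.

(i) If $1\le k<s$ and $y\in\mathbb R^s$ sums to zero on every $k$-set, then $y=0$. Indeed, exchanging one element shows that $y$ is constant.

(ii) A linear combination of $n$ distinct fractions $1/(z+l)$ with $n$ distinct zeros is trivial, since its numerator has degree less than $n$.

For $c\in\mathbb R^N$ and $i,l\in[s]$ put

$$c_{i,l}=\sum_{B\ni i,\ |B|=l}c_B,\qquad r_i(z)=\sum_{l=1}^s\frac{c_{i,l}}{z+l},\qquad r=\sum_ir_i.$$

Then

$$(Fc)_\emptyset=c_\emptyset,\qquad (Fc)_A=(1+b)\sum_{i\in A}r_i(b|A|)\quad(A\ne\emptyset),\qquad \mathbf 1^{\mathsf T}c=c_\emptyset+r(0). \tag{5}$$

Let $K$ be the space on which $c_\emptyset$ and all the $c_{i,l}$ vanish. By (i), each size $1\le l<s$ imposes $s$ independent conditions. The sizes 0 and $s$ impose one each. So $K$ has codimension $s^2-s+2$. By (5), $F$, $\mathbf 1^{\mathsf T}$ and $L$ all vanish on $K$. It remains to show $\ker L\subseteq\ker F\subseteq K$.

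Suppose $Fc=0$. Then $c_\emptyset=0$, $r(bs)=0$, and by (i), $r_i(bk)=0$ for $1\le k<s$. By (ii) the coefficients of $r$ vanish, so $c_{[s]}=0$. Each $r_i$ now involves only $s-1$ fractions and has $s-1$ zeros. By (ii) again, $c\in K$.

Suppose $Lc=0$, that is, $Fc=t\mathbf 1$ with $t=\mathbf 1^{\mathsf T}c$. By (5), $r(0)=0$. Averaging (5) over the $k$-sets shows that $h(z)=zr(z)-bst/(1+b)$ vanishes at $z=bk$ for each $k\in[s]$. Therefore $h$ is a constant multiple of $\prod_{k=1}^s(z-bk)/(z+k)$, and

$$0=r(0)=h'(0)=-h(0)\sum_{k=1}^s\Big(\frac1{bk}+\frac1k\Big).$$

So $h(0)=0$, which gives $t=0$ and $Fc=0$. □

**The endpoints.** We recall the argument of [1, Theorem 7.3], which is already short. The precision matrix has $P(A,B)=|A\cap B|/|B|$ for $B\ne\emptyset$ and $P(A,\emptyset)=\mathbf 1[A=\emptyset]$. The recall matrix is its transpose. In both $P$ and $J-P$, the column of a nonempty report is an average of singleton columns. On the indices $\emptyset,\{1\},\dots,\{s\}$ the two matrices are $I$ and $J-I$, both nonsingular for $s\ge1$. So they and their transposes have rank $s+1$, and $\operatorname{affdim}(J-P)=s$. The general bound $\mathrm{CCdim}\le\operatorname{affdim}$ of [2, Theorem 12] then gives $\mathrm{CCdim}(J-P)\le s$.

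## 8. The frontier

**Question 8.1.** Does the feasible-subspace bound attain $\mathrm{CCdim}(L_s)$ for every $s$?

By Corollary 6.3 it does at two and three labels. At four labels, Theorems 3.1 and 7.1 give $4\le\mathrm{CCdim}(L_4)\le13$. The level-set construction of Section 6 does not extend to this case. For $A=12$, concavity of $G_A$ between $\mathbf 1_{13}$ and $\mathbf 1_{14}$ would require $\varphi_1+\varphi_3\ge2\varphi_2$, whereas $\delta'<\delta$.

## Appendix A. The rank bound from the definition

For completeness we prove $\mathrm{CCdim}(L)\ge\operatorname{rank}M_p-1$ without quoting (2). The idea is the subgradient argument of [2], in the form isolated in [10]. A standard duality step handles infima that are not attained. We use only the fact that a proper convex function has a subgradient at each interior point of its domain [11, Theorem 23.4].

Let $\psi$ be calibrated on $\mathcal C\subseteq\mathbb R^d$. Passing to the affine hull, we may assume that $\mathcal C$ has nonempty interior. Let $p$ be a distribution with support $S$. For $x\in(\mathbb R^d)^S$ put

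$$\Phi(x)=\inf\Big\{\sum_{A\in S}p_A\psi_A(u+x_A)\ :\ u\in\mathbb R^d,\ u+x_A\in\mathcal C\text{ for all }A\in S\Big\}.$$

This function is convex, nonnegative and finite near 0, and $\Phi(0)=\inf p^{\mathsf T}\psi$. Write a subgradient at 0 as $(p_Ag_A)_{A\in S}$. Since $\Phi(x)=\Phi(0)$ whenever all the $x_A$ are equal, $p$ lies in

$$W=\Big\{q\in\mathbb R^S:\sum_Aq_Ag_A=0\Big\},$$

a subspace of codimension at most $d$.

Taking $u=0$ gives $\sum_Ap_A\big(\psi_A(x_A)-g_A^{\mathsf T}x_A\big)\ge\Phi(0)$ for all choices of $x_A\in\mathcal C$. So the numbers $c_A=\inf_{u\in\mathcal C}\big(\psi_A(u)-g_A^{\mathsf T}u\big)$ are finite, and $\sum_Ap_Ac_A\ge\Phi(0)$. Put $e_A(u)=\psi_A(u)-g_A^{\mathsf T}u-c_A\ge0$. Then

$$q^{\mathsf T}\psi(u)=\sum_Aq_Ac_A+\sum_Aq_Ae_A(u)\qquad(q\in W). \tag{6}$$

Choose a minimising sequence $u_n$ for $p^{\mathsf T}\psi$ on which $\mathrm{pred}$ takes a constant value $B_0$. By (6) with $q=p$, each $e_A(u_n)$ tends to 0. By (6) again, $u_n$ is a minimising sequence for every nonzero $q\ge0$ in $W$. So (1) makes $B_0$ optimal for every such $q$.

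Apply this to $q=p$ and to $q=p\pm\varepsilon v$, where $v\in W$ and $\varepsilon>0$ is small. It follows that $V_v(B)=V_v(B_0)$ for all $B\in\mathrm{opt}(p)$. Thus $M_p^{\mathsf T}$ maps $W$ into a line, and $\operatorname{rank}M_p\le d+1$. □
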